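# CONVERGENCE AND BREAKDOWN OF THE RITZ–GALERKIN METHOD FOR AN ILL-POSED SHAPE PROBLEM IN THE PLANE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the unregularized Ritz–Galerkin method for recovering a star-shaped, perfectly conducting inclusion in a planar body from one Cauchy pair. The objective is the Kohn–Vogelius or the least squares functional, whose shape Hessian is not coercive. For trigonometric polynomials, and for splines with any fixed positive continuous knot density, the method breaks down even with exact data. For almost every smooth inclusion (in the sense of random Fourier coefficients), and for some analytic ones, any given a priori bounded set of shapes contains no discrete stationary point once the dimension is large. In contrast, suppose that the voltage is nonnegative, the boundary is of class $H^2$, and an odd number of spline knots is equidistributed with respect to the equilibrium measure of the inclusion. Then the discrete minimizers in a sufficiently large a priori bounded set are stationary and quasi-optimal in $L^2$ at fine levels. For $H^3$ boundaries and a good starting guess, such knots can be computed level by level.

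**Key words.** shape optimization, electrical impedance tomography, Ritz–Galerkin method, regularization by discretization, Runge phenomenon, equilibrium measure

**AMS subject classifications.** 49Q10, 35R30, 65N21, 65J20

## 1. Introduction

A common way to solve a shape optimization problem is to expand the unknown boundary in finitely many basis functions and to look for a stationary point of the objective in their span. Eppler, Harbrecht, and Schneider [7] justified this procedure when the shape Hessian is coercive in some Sobolev space. Discrete stationary points then exist near the optimal shape, and they are as accurate as the best approximation from the trial space. Second order conditions also underlie the later results in [3, 8, 14].

Shape identification lies outside this theory, as is pointed out in [7, subsection 2.3]. In electrical impedance tomography, the Hessian at the true inclusion is not coercive in any Sobolev space [1, 6]. One may add a penalty term [5, 6], but one may also hope that the finite dimension of the trial space is regularization enough. For linear equations this idea is classical [10, 18], and Seidman [22] showed by example that it can fail. The nonlinear theory [12] needs structural conditions on the forward operator, and such conditions are hard to verify for boundary measurements; cf. [13]. We know of no result that decides whether the Ritz–Galerkin solutions of the tomography problem exist and converge.

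The present paper addresses this question for a star-shaped, perfectly conducting inclusion in the plane and one Cauchy pair. The state equation is assumed to be solved exactly. The answer depends on how the degrees of freedom are distributed along the boundary.

First, the standard discretizations fail. Take trigonometric polynomials, or splines with a prescribed knot density, and exact data for any nonzero voltage. Theorem 3.5 shows that, for almost every smooth inclusion, the discrete necessary condition has *no solution* in a given a priori bounded set of shapes for *all* sufficiently large dimensions. Both the existence theorem and the error estimate of [7] are thus lost.

Second, they can be recovered by moving the knots. Let the voltage be nonnegative and the boundary of class $H^2$. Suppose that an odd number of knots divides the equilibrium measure of the true inclusion into almost equal parts. Theorem 4.3 then gives Céa's lemma in $L^2$, with a constant independent of the dimension, although the problem is exponentially ill-posed. For $H^3$ boundaries and a good starting guess, the solution on one level supplies the knots for the next (Corollary 4.4).

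This resembles Runge's phenomenon and the role of the equilibrium measure in polynomial interpolation [23]. The mechanism is as follows. Stationarity forces the misfit to be smaller than the coarsest part of the mesh can account for, and a local count of parameters shows that few inclusions can be fitted that well. The count is modeled on Landau's density conditions [16] and on the entropy arguments of [4, 15, 17]. Conformal maps were used for this inverse problem by Akduman and Kress [2].

Section 2 introduces the problem and its shape calculus. Section 3 proves nonexistence. Section 4 proves existence and convergence on equidistributed knots.

## 2. Motivation and background

### 2.1. The identification problem

Let $T\subset\mathbb R^2=\mathbb C$ be a bounded, simply connected domain with smooth boundary $\Sigma$, and let $0\in T$. Put $\mathbb T=\mathbb R/2\pi\mathbb Z$, fix $\alpha\in(0,1/4)$, and set $X=C^{1,\alpha}(\mathbb T)$. Neighborhoods refer to $X$, and $\|\cdot\|_s$ is the norm of $H^s(\mathbb T)$. A positive function $r\in X$ defines
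$$S_r=\{te^{i\phi}:0\le t<r(\phi)\},\qquad \Gamma_r=\partial S_r,\qquad \Omega_r=T\setminus\overline{S_r}.$$
The admissible set $\Upsilon$ consists of those $r$ with $\overline{S_r}\subset T$. It is open and convex. A priori bounds are expressed by the sets
$$\Upsilon_R=\{r\in\Upsilon:\ \|r\|_{C^{1,2\alpha}}\le R,\ \ r\ge 1/R,\ \ \operatorname{dist}(S_r,\Sigma)\ge 1/R\},$$
which are compact in $X$.

Given a voltage $f\in C^\infty(\Sigma)$, $f\not\equiv0$, the state $u_r$ solves
$$\Delta u_r=0\ \text{ in }\Omega_r,\qquad u_r=0\ \text{ on }\Gamma_r,\qquad u_r=f\ \text{ on }\Sigma .$$
We extend it by zero to $S_r$ and write $F(r)=\partial_{\mathbf n}u_r|_\Sigma$. The task is to find $r^\star$ from $g=F(r^\star)$.

The map $F$ is injective. Indeed, if $F(r)=F(r')$, then $u_r=u_{r'}$ in the connected set $\Omega_r\cap\Omega_{r'}$. If $r<r'$ somewhere, then $u_r$ vanishes on the boundary of $S_{r'}\setminus\overline{S_r}$, hence in this set, and hence identically, which is impossible.

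Let $w_r$ be harmonic in $\Omega_r$ with $w_r=0$ on $\Gamma_r$ and $\partial_{\mathbf n}w_r=g$ on $\Sigma$. Throughout, $J$ is either the Kohn–Vogelius functional, used in [6, 20], or the least squares functional:
$$J(r)=\int_{\Omega_r}|\nabla(u_r-w_r)|^2\,dx\qquad\text{or}\qquad J(r)=\int_\Sigma (F(r)-g)^2\,d\sigma .$$
With $Y=H^{-1/2}(\Sigma)$ or $Y=L^2(\Sigma)$, respectively, we have, locally uniformly in $r$,
$$J(r)\sim\|F(r)-g\|_Y^2. \tag{2.1}$$

For $r$ near $\bar r\in\Upsilon$, one can transport $\Omega_r$ to $\Omega_{\bar r}$ by a radial displacement that is linear in $r-\bar r$ and supported in a thin collar. This gives an equation in divergence form with $C^\alpha$ coefficients. By Schauder theory [9, Theorems 8.33, 8.34] and the implicit function theorem, the transported state depends smoothly on $r\in X$, with values in $C^{1,\alpha}$. In particular, $u_r$ itself depends smoothly on $r$ outside the collar. Using also the maximum principle, we obtain, locally uniformly,
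$$\|u_r-u_{r'}\|_{L^\infty(T)}\le C\|r-r'\|_\infty,\qquad \|\nabla(u_r-u_{r'})\|_{L^\infty(\Omega_r\cap\Omega_{r'})}\le C\|r-r'\|_X^\alpha. \tag{2.2}$$

### 2.2. Conformal coordinates and shape calculus

Let $y$ be the harmonic function in $\Omega_r$ that vanishes on $\Gamma_r$, is constant on $\Sigma$, and has total flux $2\pi$. Denote its value on $\Sigma$ by $L_r>0$. Let $\theta$ be its conjugate function, increasing counterclockwise and vanishing at the point $r(0)$. The *coordinates of $r$*, namely $(\theta,y)$, map $\overline{\Omega_r}$ onto $\mathbb T\times[0,L_r]$. This map preserves harmonicity and is a $C^{1,\alpha}$-diffeomorphism by the Kellogg–Warschawski theorem [19, Chapter 3]. We put
$$\theta_r(\phi)=\theta\big(r(\phi)e^{i\phi}\big).$$
Then $\theta_r'\,d\phi/2\pi$ is the *equilibrium measure* of $S_r$ relative to $T$. The transported coordinates, $L_r$, and $\theta_r\in C^{1,\alpha}$ are locally Lipschitz functions of $r\in X$.

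A real harmonic function $p$ in $\Omega_r$ that vanishes on $\Gamma_r$ has the form
$$p=\sum_{k\in\mathbb Z}P_k\frac{\sinh ky}{k}e^{ik\theta},\qquad \partial_yp+i\partial_\theta p=P(\theta+iy),\qquad P(\theta)=\sum_k P_ke^{ik\theta}. \tag{2.3}$$
We call $P$ the *flux* of $p$. It is real on $\mathbb R$ and holomorphic for $|\operatorname{Im}\theta|<L_r$. The flux of $u_r$ is denoted by $U_r$.

The local shape derivative of $u_r$ in direction $h$ is harmonic, vanishes on $\Sigma$, and equals $-h\,\partial_tu_r$ on $\Gamma_r$, where $\partial_t$ is the radial derivative. Green's formula yields
$$\int_\Sigma p\,F'(r)[h]\,d\sigma=\int_{\mathbb T}h\,\omega_r\,(U_rP)\circ\theta_r\,d\phi,\qquad \omega_r=\frac{r\,\theta_r'^2}{r^2+r'^2}>0. \tag{2.4}$$
For the Kohn–Vogelius functional, choose $p=u_r-w_r$ and $q=u_r+w_r$. For least squares, choose $p$ with $p=F(r)-g$ on $\Sigma$, and $q=2u_r$. Let $P$ and $Q$ be the fluxes. In both cases,
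$$\nabla J(r)[h]=\int_{\mathbb T}h\,\omega_r\,(PQ)\circ\theta_r\,d\phi, \tag{2.5}$$
$$J(r)=\int_\Sigma p\,(F(r)-g)\,d\sigma,\qquad \|p\|_{L^2(\Sigma)}\le C\sqrt{J(r)}. \tag{2.6}$$
For least squares, (2.5) follows from (2.4). For the Kohn–Vogelius functional it is the known formula with density $(\partial_{\boldsymbol\nu}u_r)^2-(\partial_{\boldsymbol\nu}w_r)^2$ [6, 20], where $\boldsymbol\nu$ is the normal on $\Gamma_r$ pointing into $\Omega_r$. These formulas extend from smooth shapes to $\Upsilon$ by approximation.

### 2.3. Ritz–Galerkin discretization

The trial space $V_N$ has dimension $N$, and we always write $K=\lfloor N/2\rfloor$. A *mesh function* is an orientation preserving $C^1$-diffeomorphism $\vartheta$ of $\mathbb T$ with $\vartheta(0)=0$. We consider two families.

**(V1)** $V_N$ consists of the periodic $C^{d-1}$ splines of a fixed degree $d\ge2$ with knots $\vartheta^{-1}(2\pi j/N)$, for a fixed mesh function $\vartheta$.

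**(V2)** $N$ is odd and $V_N$ consists of the real trigonometric polynomials of degree at most $K$. Here we set $\vartheta=\mathrm{id}$.

As in [7], an *approximate solution* is a function $r_N\in V_N\cap\Upsilon$ such that
$$\nabla J(r_N)[v]=0\qquad\text{for all }v\in V_N. \tag{2.7}$$

**Lemma 2.1.** *Let $g=F(r^\star)$. Every sequence of approximate solutions in $\Upsilon_R$ with $N\to\infty$ converges to $r^\star$ in $X$.*

*Proof.* Let $r$ be an accumulation point. The densities in (2.5) converge uniformly along a subsequence, and every continuous function is a uniform limit of trial functions. Hence $PQ\equiv0$ at $r$.

We have $Q\not\equiv0$. For least squares this is clear. In the other case, $q\equiv0$ would give $F(r)=-F(r^\star)$, although $\int_\Sigma fF(r)\,d\sigma=\int|\nabla u_r|^2dx>0$ for every admissible shape. By analyticity, $P\equiv0$. Thus $J(r)=0$ by (2.6), and $r=r^\star$. ∎

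## 3. Nonexistence of approximate solutions

In this section the data are exact and (V1) or (V2) holds. Until subsection 3.3 we fix $\bar r\in\Upsilon$ with $\bar\theta:=\theta_{\bar r}\neq\vartheta$, and we put
$$\bar L=L_{\bar r},\qquad \bar\sigma=\min_{\mathbb T}\ \vartheta'/\bar\theta'<1.$$
By (2.3), the conformal frequency $k$ reaches $\Sigma$ damped by about $e^{-\bar L|k|}$. The coarsest part of the mesh resolves frequencies up to $\bar\sigma K$. Hence $e^{-\bar\sigma\bar LK}$ is the natural size of the misfit.

### 3.1. The misfit of a stationary point

**Lemma 3.1.** *There exist $\beta_0>\bar\sigma\bar L$, $L'<\bar L$, a neighborhood $\mathcal U$ of $\bar r$, and $N_0$ with the following property. Let $r\in\mathcal U$ and $N\ge N_0$. Let $Z$ be $2\pi$-periodic, real on $\mathbb R$, and holomorphic with $|Z|\le1$ for $|\operatorname{Im}\theta|\le L'$. If $\omega_r\,Z\circ\theta_r$ is $L^2$-orthogonal to $V_N$, then $|Z|\le e^{-\beta_0K}$ on $\mathbb R$.*

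*Proof.* We proceed in four steps.

(i) *A weight.* For $b\in C^2(\mathbb T)$, let $\tilde b$ be harmonic in $\mathbb T\times(0,\bar L)$ with $\tilde b=b\circ\bar\theta^{-1}$ at $y=0$ and $\tilde b=0$ at $y=\bar L$. Put $\Lambda b(\phi)=-\partial_y\tilde b(\bar\theta(\phi),0)$. Let $\Lambda_0$ be the Dirichlet-to-Neumann map of the unit disc.

The set $E=\{\vartheta'=\bar\sigma\bar\theta'\}$ is closed and is not all of $\mathbb T$. If $b\ge0$ is smooth, nonzero, and vanishes near $E$, then Hopf's lemma gives
$$\Lambda b<0\quad\text{and}\quad\Lambda_0b<0\qquad\text{on }E.$$
These inequalities survive small $C^2$ perturbations. Add a small positive constant to $b$, and truncate the Taylor series of the outer function with modulus $e^b$. We may thus assume that $b>0$ and $b=\log|\Psi(e^{i\phi})|$, where $\Psi$ is a polynomial without zeros in the closed unit disc. Then $\frac{d}{d\phi}\arg\Psi(e^{i\phi})=\Lambda_0b$.

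Fix $\varepsilon>0$ so small that $\varepsilon(\deg\Psi+\|\Lambda_0b\|_\infty)<1$ and
$$0<\tau:=\bar\theta'(\bar\sigma+\varepsilon\Lambda b)<\vartheta'-\varepsilon\max\{\Lambda_0b,0\}\qquad\text{on }\mathbb T. \tag{3.1}$$
This is possible near $E$ by the signs above, and elsewhere because $\bar\sigma\bar\theta'<\vartheta'$. Set $\psi=\bar\sigma\bar L+\varepsilon b$ and $\beta_0=\min\psi$.

(ii) *Rescaling.* If the assertion fails, there are sequences $N\to\infty$, $r_N\to\bar r$, $L_N\uparrow\bar L$, and functions $Z_N$ as in the statement, with $L'=L_N$, such that
$$M_N:=\max_{\mathbb T}|Z_N\circ\theta_{r_N}|\,e^{K\psi}>1 .$$
Let the maximum be attained at $\phi_N$, where $\phi_N\to\phi_\infty$. Let $\psi_N$ be harmonic in $\mathbb T\times(0,L_N)$, equal to $\psi\circ\theta_{r_N}^{-1}$ at the bottom and to zero at the top. Since $\log|Z_N|$ is subharmonic,
$$|Z_N(\theta+iy)|\le M_Ne^{-K\psi_N(\theta,|y|)},$$
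with equality at the real point $\theta_N=\theta_{r_N}(\phi_N)$.

By Schauder estimates, $\psi_N\to\tilde\psi$ in $C^1$ up to $y=0$. Therefore a subsequence of $\zeta\mapsto Z_N(\theta_N+\zeta/K)/Z_N(\theta_N)$ converges locally uniformly to an entire function. Write $G_N=\omega_{r_N}Z_N\circ\theta_{r_N}$. It follows that, locally uniformly on $\mathbb R$,
$$\frac{G_N(\phi_N+t/K)}{G_N(\phi_N)}\to e^{-\varepsilon b't}H(t),$$
where $H$ is entire and real on $\mathbb R$, and
$$H(0)=1,\qquad |H(t)|\le e^{\tau|\operatorname{Im}t|}\quad(t\in\mathbb C). \tag{3.2}$$
Here and below, $b'$, $\tau$, $\vartheta'$, and $\Lambda_0b$ are evaluated at $\phi_\infty$.

(iii) *Splines.* Along a subsequence, the rescaled knots converge to a lattice of spacing $\pi/\vartheta'$. The function $e^{-\varepsilon b't}H(t)$ is orthogonal to all B-splines of this lattice. Hence the divided differences of order $d+1$ of a $(d+1)$-fold primitive vanish on the lattice. This primitive therefore agrees there with a polynomial of degree at most $d$.

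By Rolle's theorem, $H$ has at least $2t\vartheta'/\pi-C$ zeros in $[-t,t]$. Jensen's formula and (3.2) give $2t\vartheta'/\pi-O(\log t)\le2t\tau/\pi$ as $t\to\infty$. This contradicts (3.1).

(iv) *Trigonometric polynomials.* Let $n=\lfloor\varepsilon K\rfloor$ and $H_N=G_N\,\Psi(e^{i\phi})^n$. Then $|H_N|\le C|H_N(\phi_N)|$ on $\mathbb T$. Moreover, $H_N$ has no Fourier coefficients with index in $[-K+n\deg\Psi,K]$.

The functions $H_N(\phi_N+t/K)/H_N(\phi_N)$ converge boundedly to $e^{i\varepsilon(\Lambda_0b)t}H(t)$. So the Fourier transform of $H$ vanishes on
$$(-1+\varepsilon\deg\Psi-\varepsilon\Lambda_0b,\ 1-\varepsilon\Lambda_0b).$$
This interval contains $[0,\tau]$. Since $H$ is real, the transform vanishes near $[-\tau,\tau]$. By (3.2) and the Paley–Wiener theorem, it is also supported in $[-\tau,\tau]$. Thus $H\equiv0$, which contradicts $H(0)=1$. ∎

**Lemma 3.2.** *There exist $\beta>\bar\sigma\bar L$, a neighborhood $\mathcal U$ of $\bar r$, and $N_0$ such that, for $r^\star\in\mathcal U$ and $N\ge N_0$, every approximate solution $r\in\mathcal U$ satisfies*
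$$\|F(r)-F(r^\star)\|_{H^{-1/2}(\Sigma)}<e^{-\beta K}. \tag{3.3}$$

*Proof.* We use the coordinates of $r$, write $L=L_r$ and $J=J(r)$, and assume $J>0$. Shrink $\mathcal U$ so that $L\ge(L'+\bar L)/2$. By (2.3) and (2.6), $|P|\le C\sqrt J$ and $|Q|\le C$ for $|\operatorname{Im}\theta|\le L'$. Because of (2.5) and (2.7), Lemma 3.1 applies to $PQ/(C\sqrt J)$.

Choose a small $\eta>0$ such that $U_{\bar r}$ has no zeros on the lines $\operatorname{Im}\theta=\pm\eta$ and
$$\beta_1(1-2\eta/L')>\bar\sigma\bar L,\qquad\text{where }\beta_1=\beta_0(1-\eta/L').$$
The three lines theorem gives $|PQ|\le C\sqrt J\,e^{-\beta_1K}$ on these two lines. As $r,r^\star\to\bar r$, we have $Q\to2U_{\bar r}$ there, so $|Q|\ge c$ if $\mathcal U$ is small. By the maximum principle, $|P|\le C\sqrt J\,e^{-\beta_1K}$ on $\mathbb R$. Thus the Fourier coefficients $p_k$ of $p(\cdot,L)$ satisfy
$$|p_k|\le C\sqrt J\min\{1,e^{L|k|-\beta_1K}\}\le C\sqrt J\,\big(e^{L|k|-\beta_1K}\big)^{1-2\eta/L}.$$

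If $\mathcal U$ is small, then $v=u_r-u_{r^\star}$ is bounded and harmonic for $\eta<y<L$, and it vanishes at $y=L$. The Fourier coefficients of $\partial_yv(\cdot,L)$ are therefore at most $C(1+|k|)e^{-(L-\eta)|k|}$. From (2.6) we obtain
$$J\le C\sqrt J\,e^{-\beta_1(1-2\eta/L)K}\sum_k(1+|k|)e^{-\eta|k|}.$$
In view of (2.1), this proves the claim for any $\beta$ strictly between $\bar\sigma\bar L$ and $\beta_1(1-2\eta/L')$. ∎

### 3.2. Counting parameters

We now show that (3.3) is rarely attainable, whether or not $r$ is stationary. We use the trigonometric polynomial
$$D_{m,n}(t)=\frac{\cos^{2n}(t/2)}{2m+1}\sum_{|k|\le m}e^{ikt}$$
of degree $m+n$. It equals one at zero and vanishes at the other nodes $2\pi j/(2m+1)$. Since $|\cos((t+iy)/2)|^2=(\cos t+\cosh y)/2$, it satisfies
$$|D_{m,n}(t+iy)|\le e^{(m+n)|y|}\Big(\frac{1+\max\{\cos t,0\}}2\Big)^n. \tag{3.4}$$

**Lemma 3.3.** *Let $I\Subset I'$ be closed arcs and $\gamma>0$. There exist $t_0,\varepsilon_1,C_0>0$ and a neighborhood $\mathcal U$ of $\bar r$ with the following property. Put*
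$$W=\{te^{i\phi}:\phi\in I,\ |t-\bar r(\phi)|\le t_0\}.$$
*For $0<\varepsilon\le\varepsilon_1$ and large $N$, the set $\{u_r|_W:r\in V_N\cap\mathcal U\}$ is covered by at most*
$$\exp\Big\{\Big(\frac{1+\gamma}{\pi}|\vartheta(I')|\,\varepsilon+C_0\varepsilon^2\Big)K^2+O(K)\Big\} \tag{3.5}$$
*balls of radius $e^{-\varepsilon K}$ in $C(W)$.*

*Proof.* Choose arcs $I\Subset I_1\Subset I_2\Subset I'$, and let $\epsilon$ be a small fixed multiple of $e^{-\varepsilon K}$.

(i) On $I_2$, the functions of $V_N\cap\mathcal U$ lie within $e^{-cK}$ of a linear space of dimension
$$n_0\le(1+\gamma)|\vartheta(I')|K/\pi+O(1).$$
For splines, take their restrictions. For (V2), let $n=\lfloor\gamma K\rfloor$ and interpolate $t\mapsto r(t)\cos^{2n}((\phi-t)/2)$ at the nodes $t_j=2\pi j/(2K+2n+1)$. This gives
$$r(\phi)=\sum_jr(t_j)D_{K+n,n}(\phi-t_j).$$
By (3.4), the terms with $t_j\notin I'$ are exponentially small on $I_2$.

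Consequently, for $\varepsilon\le\varepsilon_1:=c/2$, we can split $V_N\cap\mathcal U$ into at most $(C/\epsilon)^{n_0}$ classes of diameter at most $\epsilon$ in $C(I_2)$.

(ii) Fix a member $\tilde r$ of one class. For $r$ in this class put $\hat r=r+\chi(\tilde r-r)$, where $\chi$ is a smooth cutoff supported in $I_2$ and equal to one on $I_1$. Then $\hat r$ is close to $\bar r$ in $X$, and $\|u_r-u_{\hat r}\|_\infty\le C\epsilon$ by (2.2).

The domains $\Omega_{\hat r}$ and $\Omega_{\tilde r}$ agree in the sector over $I_1$. Fix an arc $\Theta'$ with $\bar\theta(I)\Subset\Theta'\Subset\bar\theta(I_1)$. If $y_0$ and $\mathcal U$ are small, the rectangle $\Theta'\times(0,y_0)$ in the coordinates of $\tilde r$ lies in that sector. By odd reflection, $u_{\hat r}$ extends to a harmonic function on $\Theta'\times(-y_0,y_0)$ that is bounded by $\|f\|_\infty$.

For small $t_0$ and $\mathcal U$, the set $W\cap\Omega_{\tilde r}$ corresponds to part of a fixed compact subset of this rectangle. On the rest of $W$, $u_{\hat r}$ vanishes.

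On a compact subset, a uniformly bounded family of harmonic functions of two variables is covered by $\exp(C\log^2(1/\epsilon))$ balls of radius $\epsilon$ [15]. (Truncate finitely many Taylor series after $O(\log(1/\epsilon))$ terms.) Multiplying the two counts gives (3.5). ∎

To give a meaning to "almost every inclusion," put $e_k=\cos k\phi$ for $k\ge0$ and $e_k=\sin|k|\phi$ for $k<0$. Let $\xi_k$ be independent and uniformly distributed in $[-1,1]$, and consider
$$r^\star=r^0+\sum_{k\in\mathbb Z}a_k\xi_ke_k,\qquad r^0\in C^2(\mathbb T),\quad a_k>0,\quad\sum_kk^2a_k<\infty. \tag{3.6}$$

**Lemma 3.4.** *Let $\beta>\bar\sigma\bar L$. There exist $\varepsilon_\star,c>0$ and an open neighborhood $\mathcal U$ of $\bar r$, independent of $r^0$ and $(a_k)$, with the following property. If*
$$\liminf_{|k|\to\infty}|k|^{-1}\log a_k>-\varepsilon_\star,$$
*then, for large $N$, the probability that $r^\star\in\mathcal U$ and that some $r\in V_N\cap\mathcal U$ satisfies (3.3) is at most $e^{-cK^2}$.*

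*Proof.* The proof has five parts.

(i) *Test functions.* Choose $\sigma,\gamma>0$ with
$$(1+\gamma)\bar\sigma<\sigma,\qquad \sigma+\gamma<\min\{1,\beta/\bar L\}.$$
The zeros of $U_{\bar r}$ are isolated. Hence there are closed arcs $I''\Subset I\Subset I'$ such that $U_{\bar r}\ne0$ on $\bar\theta(I')$ and
$$\pi c_1:=\sigma|\bar\theta(I'')|-(1+\gamma)|\vartheta(I')|>0 .$$
Put $\Theta=\bar\theta(I'')$ and fix an arc $\Theta^+$ with $\Theta\Subset\Theta^+\Subset\bar\theta(I)$.

Let $m=\lfloor\sigma K\rfloor$ and $n=\lfloor\gamma K\rfloor$. For the nodes $t_j=2\pi j/(2m+1)$ that lie in $\Theta$, define $P_j=D_{m,n}(\cdot-t_j)$. There are $n_1=\sigma|\Theta|K/\pi+O(1)$ such nodes, and $n_1\le2K+1$. By (3.4),
$$|P_j(\theta+iy)|\le e^{K|y|}\ \text{ everywhere},\qquad |P_j(\theta+iy)|\le Ce^{K|y|-c_2K}\ \text{ for }\theta\notin\Theta^+. \tag{3.7}$$

We shall choose a small $\varepsilon$, then a smaller $\eta$, and finally $\mathcal U$. The constants $c_1,c_2,c_3,C_0,C_1$ will not depend on these choices.

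(ii) *Cells and moments.* Let $C_1$ be the constant from part (iv). Set $\varepsilon_\star=4\eta/C_1$ and $\ell=e^{-4\eta K}$. Condition on all $\xi_k$ with $|k|>C_1K$. The remaining coefficients $x_k=a_k\xi_k$ are uniformly distributed in a box of dimension $n_2=O(K)$. For large $N$ its sides are at least $\ell$. Divide it into cells with sides between $\ell$ and $2\ell$. It suffices to estimate the proportion of each cell that is occupied by the event.

Consider a cell that contains a shape $r_\circ\in\mathcal U$. In the coordinates of $r_\circ$, let $p_j$ be the function (2.3) with flux $P_j$. Define $\mathcal M(r)\in\mathbb R^{n_1}$ by
$$\mathcal M_j(r)=\int_\Sigma p_j\,(F(r)-F(r_\circ))\,d\sigma .$$
Let $\zeta(y)$ be smooth, with $\zeta=0$ for $y\le\eta$ and $\zeta=1$ for $y\ge2\eta$. If $\mathcal U$ is small, the region $y\ge\eta$ lies in $\Omega_r$ for all shapes under consideration. Green's formula then gives
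$$\mathcal M_j(r)=-\iint_{\eta<y<2\eta}(u_r-u_{r_\circ})\,(2\zeta'\partial_yp_j+\zeta''p_j)\,d\theta\,dy. \tag{3.8}$$

(iii) *The trial shapes produce few moments.* For small $\eta$ and $\mathcal U$, the part of the region in (3.8) with $\theta\in\Theta^+$ lies in the set $W$ of Lemma 3.3. By (3.7), the other part contributes $O(e^{(2\eta-c_2)K})$. Let $\varepsilon\le\min\{\varepsilon_1,c_2\}$ and put $\epsilon=e^{(3\eta-\varepsilon)K}$. For large $N$, the set $\mathcal M(V_N\cap\mathcal U)$ is then covered by balls of radius $\epsilon/2$ whose number is at most (3.5).

Next, $\|p_j\|_{H^{1/2}(\Sigma)}\le K^Ce^{(\sigma+\gamma)L_{r_\circ}K}$. Hence (3.3) implies $|\mathcal M(r)-\mathcal M(r^\star)|\le e^{-c_3K}$ for some $c_3>0$. Let also $\varepsilon\le c_3$. On the event in question, $\mathcal M(r^\star)$ lies in one of the concentric balls of radius $\epsilon$.

(iv) *The true shapes produce many moments.* For $\mathbf b\in\mathbb R^{n_1}$ put $P=\sum b_jP_j$. Since $P(t_j)=b_j$, we have $|\mathbf b|\le CK\|P\|_0$. Let $z=(U_{r_\circ}P)\circ\theta_{r_\circ}$. We have $|U_{r_\circ}|\ge c$ on $\Theta^+$, and $P$ is exponentially small elsewhere. Together with Bernstein's inequality, this yields
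$$c\|P\|_0\le\|z\|_0\le C\|P\|_0,\qquad \|z'\|_0\le CK\|P\|_0 .$$
The Fourier section $z_1$ of $z$ of degree $\lfloor C_1K\rfloor$ thus satisfies $\|z-z_1\|_0\le C\|P\|_0/C_1$. For a sufficiently large $C_1$, (2.4) gives
$$\mathbf b\cdot\mathcal M'(r_\circ)[z_1]=\int_{\mathbb T}\omega_{r_\circ}zz_1\,d\phi\ge c\|P\|_0^2\ge cK^{-1}|\mathbf b|\,\|z_1\|_0 .$$
So $\mathcal M'(r_\circ)$, regarded as a map $\mathbb R^{n_2}\to\mathbb R^{n_1}$, is onto. It is bounded below by $cK^{-1}$ on the orthogonal complement $\mathcal E$ of its kernel.

By (3.7), (3.8), and the smooth dependence of $u_r$ on $r$, the second derivative of $\mathcal M$ on the cell is at most $K^Ce^{2\eta K}$. The cell has diameter at most $C\sqrt K e^{-4\eta K}$. For large $N$, therefore,
$$|\mathcal M(x)-\mathcal M(x')|\ge K^{-2}|x-x'|$$
whenever $x,x'$ lie in the cell and $x-x'\in\mathcal E$.

By Fubini's theorem, the preimage in the cell of a ball of radius $\epsilon$ has volume at most $(4K^2\epsilon)^{n_1}(4\sqrt{n_2}\,\ell)^{n_2-n_1}$. Its proportion of the cell is at most $(\epsilon/\ell)^{n_1}e^{O(K\log K)}$.

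(v) *Conclusion.* We multiply this proportion by (3.5) and use $\epsilon/\ell=e^{(7\eta-\varepsilon)K}$. The proportion of the cell occupied by the event is at most
$$\exp\big\{(-c_1\varepsilon+C_0\varepsilon^2+14\eta)K^2+O(K\log K)\big\}.$$
It remains to take $\varepsilon\le c_1/(2C_0)$ and $\eta\le c_1\varepsilon/56$. ∎

### 3.3. Breakdown of the method

We say that the method *breaks down at $r^\star$* if, for every $R$, there is an $N_0$ such that (2.7) has no solution in $V_N\cap\Upsilon_R$ for any $N\ge N_0$.

**Theorem 3.5.** *Let $f\not\equiv0$, let the data be exact, and let the trial spaces satisfy (V1) or (V2).*

(a) *Let $r^\star$ be given by (3.6) with $|k|^{-1}\log a_k\to0$. Then the method breaks down at almost every admissible $r^\star$.*

(b) *Every admissible trigonometric polynomial is a $C^\infty$-limit of real analytic functions $r^\star$ at which the method breaks down.*

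*Proof.* (i) We first show that each line in direction $1-\cos\phi$ contains at most one shape with $\theta_r=\vartheta$. Let $r_1,r_2\in\Upsilon$ differ by a positive multiple of $1-\cos\phi$, with $r_1\le r_2$. Let $y_1,y_2$ be their conformal heights.

The maximum principle gives $y_1/L_{r_1}>y_2/L_{r_2}$ in $\Omega_{r_2}$. Comparing normal derivatives on $\Sigma$ by Hopf's lemma yields $L_{r_1}>L_{r_2}$. Comparing them at the point of contact $\phi=0$ yields
$$\theta_{r_1}'(0)/L_{r_1}\ge\theta_{r_2}'(0)/L_{r_2}.$$
Thus $\theta_{r_1}'(0)>\theta_{r_2}'(0)$, as required. By Fubini's theorem in the variables $\xi_0,\xi_1$, the event $\theta_{r^\star}=\vartheta$ has probability zero.

(ii) Given $\bar r$ with $\theta_{\bar r}\ne\vartheta$, take $\beta$ from Lemma 3.2 and an open neighborhood $\mathcal U$ on which both Lemma 3.2 and Lemma 3.4 hold. By the Borel–Cantelli lemma, for almost every $r^\star\in\mathcal U$ there is no approximate solution in $\mathcal U$ for large $N$. By Lemma 2.1, there is then none in $\Upsilon_R$ for large $N$.

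The samples (3.6) lie in a compact subset of $X$. Hence countably many such neighborhoods cover all admissible samples with $\theta_{r^\star}\neq\vartheta$. This proves (a).

(iii) By part (i), an arbitrarily small perturbation of the given polynomial is a trigonometric polynomial $\bar r$ with $\theta_{\bar r}\ne\vartheta$. Apply part (ii) with $r^0=\bar r$ and $a_k=ce^{-\varepsilon_\star|k|/2}$. All samples are analytic. They lie in $\mathcal U$ for small $c$ and tend to $\bar r$ in $C^\infty$ as $c\to0$. This proves (b). ∎

*Remark* 3.6. The choice $a_k=e^{-\sqrt{|k|}}$ with arbitrary $r^0$ shows that breakdown is prevalent, in the sense of [11], among the admissible shapes of class $C^m$ for every $m\ge2$.

When breakdown occurs, the minimizers of $J$ over the trial functions in a small closed $C^{2,\alpha}$-ball around $r^\star$ lie on the boundary of that ball for all large $N$. This is the situation that [7, Theorem 3.7] excludes for coercive problems. Moreover, for large $N$, an iteration in $V_N$ whose accumulation points are stationary must eventually leave $\Upsilon_R$, however well it is initialized.

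## 4. Existence and convergence on equidistributed knots

### 4.1. Assumptions and auxiliary estimates

We now fix $r^\star\in\Upsilon$, work in its coordinates, and write $L=L_{r^\star}$ and $\theta^\star=\theta_{r^\star}$. Functions of $\phi$ are identified with functions of $\theta=\theta^\star(\phi)$, which changes their Lebesgue norms only by bounded factors. We assume the following.

**(A1)** $f\ge0$, $f\not\equiv0$, and $r^\star\in H^2(\mathbb T)$.

**(A2)** The data satisfy $\|g-F(r^\star)\|_Y\le\delta$.

**(V3)** $N=2K+1$, and $V_N$ consists of the periodic $C^{d-1}$ splines in $\phi$ of degree $d\ge2$ whose knots satisfy
$$|\theta^\star(\phi_j)-2\pi j/N|\le\varepsilon_0/N.$$

The constant $\varepsilon_0\le1$ is fixed in Lemma 4.1. The knots are quasi-uniform, so the usual approximation and inverse estimates apply [21]. For an integer $2\le s\le d+1$ and $r^\star\in H^s$, they give
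$$E_N:=\inf_{v\in V_N}\|v-r^\star\|_0\le CN^{-s}.$$
Moreover, if $v\in V_N$ satisfies $\|v-r^\star\|_0\le CN^{-s}$, then $\|v-r^\star\|_2\le CN^{2-s}$. By interpolation,
$$\|v-r^\star\|_\infty\le CN^{1/2-s},\qquad\|v-r^\star\|_{C^{1,\alpha'}}\le CN^{3/2+\alpha'-s}\quad(0<\alpha'<1/2). \tag{4.1}$$

Let $m=\partial_tu_{r^\star}|_{\Gamma_{r^\star}}$. This function is continuous, and it is positive by (A1) and Hopf's lemma on the cylinder. Let $\Pi_K$ be the Fourier projection, in $\theta$, onto the modes $|k|\le K$.

**Lemma 4.1.** *If $\varepsilon_0$ is small and $N$ is large, then $\|v\|_0\le C\|\Pi_K(mv)\|_0$ for all $v\in V_N$. In particular, $\mathcal Sv=\Pi_K(mv)$ maps $V_N$ bijectively onto the real trigonometric polynomials in $\theta$ of degree at most $K$.*

*Proof.* Expand $v=\sum c_jB_j$ in B-splines, normalized to sum to one. Then $\|v\|_0^2\sim N^{-1}\sum c_j^2$ [21].

Let $B_j^0$ be the corresponding B-splines in $\theta$ with knots $2\pi j/N$. On the support of $B_j$, the map $\theta^\star$ is affine up to $o(1/N)$. B-splines are affine invariant and depend continuously on distinct knots. Hence $\max_j\|B_j-B_j^0\|_\infty$ is as small as we wish if $\varepsilon_0$ is small and $N$ is large.

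The supports have bounded overlap and $m$ is continuous. Therefore $mv$ differs from $v^0=\sum c_jm(\phi_j)B_j^0$ in $L^2$ by an arbitrarily small multiple of $\|v\|_0$.

The $k$th Fourier coefficient of $v^0$ is the discrete Fourier coefficient of $(c_jm(\phi_j))_j$, multiplied by a factor of modulus $|\sin(\pi k/N)/(\pi k/N)|^{d+1}$. For $|k|\le K$ this modulus is at least $(2/\pi)^{d+1}$. The discrete Parseval identity gives $\|\Pi_Kv^0\|_0\ge c\|v\|_0$, and the estimate follows. Bijectivity holds because both spaces have dimension $N$. ∎

We continue the data residual back to $\Gamma_{r^\star}$ as the formal Fourier series $\mathcal N(r)$ with coefficients
$$\mathcal N_k(r)=\frac{\sinh kL}{2\pi k}\int_\Sigma\big(F(r)-F(r^\star)\big)e^{-ik\theta}\,d\sigma .$$
Since $\theta$ is a smooth coordinate on $\Sigma$,
$$\|F(r)-F(r^\star)\|_Y^2\sim\sum_k\lambda_k^2|\mathcal N_k(r)|^2,\qquad\lambda_k=(1+|k|)^\kappa e^{-L|k|}, \tag{4.2}$$
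where $\kappa=1/2$ for $Y=H^{-1/2}(\Sigma)$ and $\kappa=1$ for $Y=L^2(\Sigma)$.

The next estimate takes the place of the remainder condition (A4) of [7].

**Lemma 4.2.** *Let $h=r-r^\star$ be small in $X$, let $P$ be a real trigonometric polynomial of degree at most $M$, and let $\mu\in\{1,2\}$ have conjugate exponent $\mu'$. Then*
$$\Big|\int_{\mathbb T}P\,(\mathcal N(r)-mh)\,d\theta\Big|\le C\big(\|h\|_X^\alpha+M\|h\|_\infty\big)e^{CM\|h\|_\infty}\|h\|_{L^{\mu'}}\|P\|_{L^\mu}. \tag{4.3}$$

*Proof.* Let $p$ be the function (2.3) with flux $P$, and let $v=u_r-u_{r^\star}$. Denote by $\Gamma^+$ the Lipschitz curve with radial function $\max\{r,r^\star\}$. Green's formula in $\Omega_r\cap\Omega_{r^\star}$ gives
$$\int_{\mathbb T}P\,\mathcal N(r)\,d\theta=\int_\Sigma p\,\partial_{\mathbf n}v\,d\sigma=\int_{\Gamma^+}(p\,\partial_{\boldsymbol\nu}v-v\,\partial_{\boldsymbol\nu}p)\,d\sigma. \tag{4.4}$$
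Put $\varrho=\|h\|_X^\alpha$. On $\Gamma^+$, (2.2) and the boundary conditions yield
$$|\nabla v|\le C\varrho,\qquad v=-mh+O(\varrho|h|).$$
The point of $\Gamma^+$ with angle $\phi$ has coordinates $(\theta^+,y^+)$, where
$$|\theta^+-\theta^\star(\phi)|+y^+\le C|h(\phi)|,\qquad \tfrac{d}{d\phi}(\theta^+,y^+)=(\theta^{\star\prime},0)+O(\varrho)\quad\text{a.e.}$$

Let $\eta=C\|h\|_\infty$ and $P^\sharp=\sum_{l\ge1}\eta^l|P^{(l)}|/l!$. Then $|P(\theta+\zeta)-P(\theta)|\le P^\sharp(\theta)$ for complex $|\zeta|\le\eta$. Bernstein's inequality gives $\|P^\sharp\|_{L^\mu}\le(e^{M\eta}-1)\|P\|_{L^\mu}$.

By (2.3), with $P$ and $P^\sharp$ evaluated at $\theta^\star(\phi)$, we have on $\Gamma^+$
$$|p|\le C|h|(|P|+P^\sharp),$$
$$\partial_{\boldsymbol\nu}p\,d\sigma=\partial_yp\,d\theta^+-\partial_\theta p\,dy^+=\big[P\,\theta^{\star\prime}+O(\varrho|P|+P^\sharp)\big]d\phi .$$
Thus (4.4) differs from $\int mhP\,d\theta$ by at most $C\int|h|(\varrho|P|+P^\sharp)\,d\theta$. Hölder's inequality completes the proof. ∎

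### 4.2. Existence and convergence

**Theorem 4.3.** *Assume (A1), (A2), and (V3), and let $r^\star\in\Upsilon_{R'}$ for some $R'<R$. There exist $N_0$ and $C$, independent of the knots and of the noise, such that the following holds for $N\ge N_0$ and $\delta\le N^{-2}e^{-LN/2}$.*

*The functional $J$ attains its minimum on $V_N\cap\Upsilon_R$. Every minimizer $r_N$ satisfies the necessary condition (2.7) and the estimate*
$$\|r_N-r^\star\|_0\le C\Big(\inf_{v\in V_N}\|v-r^\star\|_0+e^{LN/2}\delta\Big). \tag{4.5}$$

*Proof.* The proof has four parts.

(i) *A comparison shape.* Let $v_N$ be the best $L^2$-approximation to $r^\star$ from $V_N$. Consider $r=v_N+v$ with $v\in V_N$ and $\|v\|_0\le C_1E_N$, where $C_1$ is fixed below. By (4.1), $h=r-r^\star$ satisfies $\|h\|_X+K\|h\|_\infty=o(1)$, and $r\in\Upsilon_R$ for large $N$. Lemma 4.2 with $\mu=2$ gives
$$\|\Pi_K\mathcal N(v_N+v)-\mathcal Sv\|_0\le\big(C+o(1)(1+C_1)\big)E_N .$$
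By Lemma 4.1, the continuous map $v\mapsto v-\mathcal S^{-1}\Pi_K\mathcal N(v_N+v)$ therefore sends the ball $\|v\|_0\le C_1E_N$ into itself, for a suitable $C_1$ and all large $N$.

Brouwer's theorem provides $\hat r\in V_N\cap\Upsilon_R$ with $\Pi_K\mathcal N(\hat r)=0$ and $\|\hat r-r^\star\|_0\le CE_N$. Applied to single modes, Lemma 4.2 yields $|\mathcal N_k(\hat r)|\le Ce^{C|k|/K}E_N$. Summing over $|k|>K$ in (4.2), we find
$$\|F(\hat r)-F(r^\star)\|_Y\le C\lambda_KE_N .$$

(ii) *The residual of a minimizer.* A minimizer $r_N$ exists by compactness. From $J(r_N)\le J(\hat r)$ and (2.1) we infer
$$\|F(r_N)-F(r^\star)\|_Y\le C(\lambda_KE_N+\delta).$$
Put $h=r_N-r^\star$. As $F$ is continuous and injective on the compact set $\Upsilon_R$, we have $\|h\|_X\to0$, uniformly in the knots and the noise. Since $\lambda_k\ge c\lambda_K$ for $|k|\le K$, (4.2) shows that
$$\|\Pi_K\mathcal N(r_N)\|_0\le C\big(E_N+e^{LN/2}\delta\big)\le CN^{-2}. \tag{4.6}$$

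(iii) *The error is below the mesh size.* Fix a small $\varepsilon>0$. We claim that $K\|h\|_\infty\le\varepsilon$ for large $N$. Otherwise $M=\lceil\varepsilon/\|h\|_\infty\rceil\le K$.

Let $P$ be the Jackson kernel of degree at most $M$, centered at a maximum point $\theta_0$ of $|h|$. It is nonnegative and satisfies
$$\int P\,d\theta=1,\qquad\int|\theta-\theta_0|P\,d\theta\le C/M,\qquad\|P\|_0\le C\sqrt M .$$
Since $m\ge c$,
$$\Big|\int Pmh\,d\theta\Big|\ge c\|h\|_\infty-C\|h\|_X/M\ge\big(c-C\|h\|_X/\varepsilon\big)\|h\|_\infty .$$
On the other hand, (4.6) and Lemma 4.2 with $\mu=1$ bound this integral by
$$CN^{-3/2}+C\big(\|h\|_X^\alpha+\varepsilon\big)\|h\|_\infty .$$
For small $\varepsilon$ and large $N$ we conclude that $\|h\|_\infty\le CN^{-3/2}<\varepsilon/K$. This contradiction proves the claim.

(iv) *Conclusion.* Apply Lemma 4.1 to $r_N-v_N$, and then Lemma 4.2 with $\mu=2$ and $M=K$. This gives
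$$\|h\|_0\le CE_N+C\|\Pi_K(mh)\|_0\le CE_N+C\|\Pi_K\mathcal N(r_N)\|_0+C\big(\|h\|_X^\alpha+\varepsilon\big)\|h\|_0 .$$
For small $\varepsilon$ and large $N$, the last term is absorbed, and (4.6) gives (4.5).

In particular $\|h\|_0\le CN^{-2}$, so $\|h\|_{C^{1,2\alpha}}\to0$ by (4.1). Hence $r_N$ is an interior point of $V_N\cap\Upsilon_R$ relative to $V_N$, and (2.7) holds. ∎

### 4.3. Computing the knots

Condition (V3) involves the unknown inclusion. However, it tolerates an error of order $1/N$, and the approximate solutions are more accurate than that.

Starting from an odd number $N_1$ and a guess $r^{(0)}$, put $N_{l+1}=2N_l+1$. On level $l\ge1$, choose the knots
$$\phi_j=\theta_{r^{(l-1)}}^{-1}(2\pi j/N_l),$$
and let $r^{(l)}$ be any minimizer of $J$ on $V_{N_l}\cap\Upsilon_R$. Finding these knots costs one additional Dirichlet problem per level.

**Corollary 4.4.** *Assume (A1) and (A2), let $r^\star\in\Upsilon_{R'}$ with $R'<R$, and let $r^\star\in H^s$ for an integer $3\le s\le d+1$. There are $c,C>0$ and $N_0$ such that, if $N_1\ge N_0$ and $\|r^{(0)}-r^\star\|_X\le c/N_1$, then*
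$$\|r^{(l)}-r^\star\|_0\le CN_l^{-s}$$
*on every level with $\delta\le N_l^{-s}e^{-LN_l/2}$. For $\delta>0$, the error on the last such level is at most $C|\log\delta|^{-s}$.*

*Proof.* The map $r\mapsto\theta_r$ is locally Lipschitz. So, for small $c$, the bound $\|r^{(l-1)}-r^\star\|_X\le c/N_l$ implies (V3) on level $l$. Theorem 4.3 then gives the stated estimate. By (4.1),
$$\|r^{(l)}-r^\star\|_X\le CN_l^{3/2+\alpha-s}\le c/N_{l+1}$$
if $N_0$ is large, which closes the induction. On the last level we have $\delta>N_{l+1}^{-s}e^{-LN_{l+1}/2}$, so $N_l$ is at least a fixed multiple of $|\log\delta|$. ∎

For cubic splines, $r^\star\in H^4$, and exact data, this is the $L^2$ rate $N^{-4}$ that was observed in [7] for well-posed problems.

## 5. Concluding remarks

For a coercive shape problem, approximation and inverse estimates are all that a trial space needs. For the planar tomography problem they are not sufficient. Uniform splines and trigonometric polynomials have both properties, yet for almost every inclusion they eventually admit no stationary point within any given a priori bounds. Under the assumptions of Theorem 4.3, splines with knots placed according to the equilibrium measure give quasi-optimal approximate solutions.

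Theorem 3.5 concerns the unpenalized necessary condition and says nothing against penalties or early stopping. Theorem 4.3 concerns minimizers and does not assert that the stationary point is unique. We have not treated knot families that approach the equilibrium distribution too slowly for (V3), or sign-changing voltages in the convergence theorem. The proofs rely on conformal coordinates, so the corresponding question in three dimensions is left open.

## References

[1] L. Afraites, M. Dambrine, and D. Kateb, *On second order shape optimization methods for electrical impedance tomography*, SIAM J. Control Optim., 47 (2008), pp. 1556–1590.

[2] I. Akduman and R. Kress, *Electrostatic imaging via conformal mapping*, Inverse Problems, 18 (2002), pp. 1659–1672.

[3] M. Dambrine and J. Lamboley, *Stability in shape optimization with second variation*, J. Differential Equations, 267 (2019), pp. 3009–3045.

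[4] M. Di Cristo and L. Rondi, *Examples of exponential instability for inverse inclusion and scattering problems*, Inverse Problems, 19 (2003), pp. 685–701.

[5] J. Eckhardt, R. Hiptmair, T. Hohage, H. Schumacher, and M. Wardetzky, *Elastic energy regularization for inverse obstacle scattering problems*, Inverse Problems, 35 (2019), 104009.

[6] K. Eppler and H. Harbrecht, *A regularized Newton method in electrical impedance tomography using shape Hessian information*, Control Cybernet., 34 (2005), pp. 203–225.

[7] K. Eppler, H. Harbrecht, and R. Schneider, *On convergence in elliptic shape optimization*, SIAM J. Control Optim., 46 (2007), pp. 61–83.

[8] I. Fumagalli, N. Parolini, and M. Verani, *Shape optimization for Stokes flow: a reference domain approach*, arXiv:1403.3540.

[9] D. Gilbarg and N. S. Trudinger, *Elliptic Partial Differential Equations of Second Order*, 2nd ed., Springer, Berlin, 1983.

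[10] U. Hämarik, B. Kaltenbacher, U. Kangro, and E. Resmerita, *Regularization by discretization in Banach spaces*, Inverse Problems, 32 (2016), 035004.

[11] B. R. Hunt, T. Sauer, and J. A. Yorke, *Prevalence: a translation-invariant "almost every" on infinite-dimensional spaces*, Bull. Amer. Math. Soc., 27 (1992), pp. 217–238.

[12] B. Kaltenbacher, *Regularization by projection with a posteriori discretization level choice for linear and nonlinear ill-posed problems*, Inverse Problems, 16 (2000), pp. 1523–1539.

[13] B. Kaltenbacher, *Convergence guarantees for coefficient reconstruction in PDEs from boundary measurements by variational and Newton type methods via range invariance*, arXiv:2209.12596.

[14] B. Kiniger and B. Vexler, *A priori error estimates for finite element discretizations of a shape optimization problem*, ESAIM Math. Model. Numer. Anal., 47 (2013), pp. 1733–1763.

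[15] A. N. Kolmogorov and V. M. Tikhomirov, *ε-entropy and ε-capacity of sets in function spaces*, Uspekhi Mat. Nauk, 14 (1959), pp. 3–86.

[16] H. J. Landau, *Necessary density conditions for sampling and interpolation of certain entire functions*, Acta Math., 117 (1967), pp. 37–52.

[17] N. Mandache, *Exponential instability in an inverse problem for the Schrödinger equation*, Inverse Problems, 17 (2001), pp. 1435–1444.

[18] F. Natterer, *Regularisierung schlecht gestellter Probleme durch Projektionsverfahren*, Numer. Math., 28 (1977), pp. 329–341.

[19] Ch. Pommerenke, *Boundary Behaviour of Conformal Maps*, Springer, Berlin, 1992.

[20] J.-R. Roche and J. Sokołowski, *Numerical methods for shape identification problems*, Control Cybernet., 25 (1996), pp. 867–894.

[21] L. L. Schumaker, *Spline Functions: Basic Theory*, 3rd ed., Cambridge University Press, Cambridge, UK, 2007.

[22] T. I. Seidman, *Nonconvergence results for the application of least-squares estimation to ill-posed problems*, J. Optim. Theory Appl., 30 (1980), pp. 535–547.

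[23] J. L. Walsh, *Interpolation and Approximation by Rational Functions in the Complex Domain*, 5th ed., AMS, Providence, RI, 1969.
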